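# Distribution Shift Is a Catalyst: Sharp Limits of Composition-Based Zero-Run Privacy Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-Run auditing tests a differential privacy (DP) claim using members and non-members drawn from different distributions. Its global correction treats the observed leakage as a composition of the shift with the algorithm, and then discounts the shift. We determine how far any such correction can be improved, for $(\varepsilon,\delta)$-DP claims about releases that randomize each record separately. The auditor is granted the exact trade-off function of the shift, an optimal attack and any finite number of samples, but no model of the propensity function.

Even then, the shift cannot be removed. Under an explicit Laplace shift, pure DP becomes exactly Rényi DP of a single order. For a release with finite Rényi divergences, a violation of $\varepsilon$-DP stays visible at a fixed $\delta>0$ under all overlapping shifts if and only if its larger Kullback–Leibler (KL) divergence exceeds that of $\varepsilon$-randomized response. If this divergence is strictly smaller, the worst shift with overlap $\eta$ reduces the visible $\delta$ to $\Theta(\eta^{\alpha^*-1})$, where $\alpha^*$ is the order at which the two Rényi curves cross. For a fixed Gaussian mechanism with $\delta\to0$, true privacy level $\bar\varepsilon+O(1)$, and propensity log-odds bounded by $B=O(\bar\varepsilon)$, the worst-case certifiable level is $\max_{n\in\mathbb N}(\bar\varepsilon/\sqrt n-B/n)+O(1)$.

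## 1 Introduction

An outside auditor can rarely randomize the training set of a deployed model. It must compare known members with non-members from another source, and the difference between the two sources also predicts membership.

Cebere, Even, Bleistein and Bellet [3] formalize this *Zero-Run* setting and give two corrections. The pointwise correction needs the propensity score of each audited record, or a conservative bound on it. The global correction needs only the overall strength of the shift. It rests on a composition theorem: an $f$-DP algorithm observed under an $f_{\mathrm{DS}}$-DP shift leaks at most $f\otimes f_{\mathrm{DS}}$. The authors instantiate it by subtracting a bound on the log-odds from the observed $\varepsilon$, and note that this is conservative.

One might blame the subtraction. An auditor who knew $f_{\mathrm{DS}}$ exactly could hope to deconvolve the total leakage and recover the algorithm's share. We show that this fails. A release can violate a claim by a wide margin while its composition with the shift satisfies the composed claim. When this happens, an algorithm that does satisfy the claim can reproduce everything the auditor sees. In the language of majorization theory, the shift is a *catalyst*. The question for auditing is how much a shift of a given strength can hide.

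**Contributions.** We answer this question for $(\varepsilon,\delta)$-DP claims about record-wise releases.

1. **The Limit of Global Audits (Section 3).** One number, the *visible* $\delta$, determines when an audit that knows only the shift's trade-off function can refute a claim.
2. **An Explicit Catalyst (Section 4).** Under a Laplace shift with parameter $\alpha$, a release looks $\varepsilon$-DP exactly when its Rényi divergences of order $\alpha$ are at most those of randomized response.
3. **The Price of Overlap (Section 5).** For releases with finite Rényi divergences, we locate a phase transition at a KL threshold. Below it, we find the worst-case visible $\delta$ up to a constant factor.
4. **The Gaussian Mechanism (Section 6).** As $\delta\to0$ with $B=O(\bar\varepsilon)$, we find the worst-case certifiable $\varepsilon$ up to an additive constant. Subtraction is optimal for $B/\bar\varepsilon\le2-\sqrt2$ and suboptimal for each larger fixed ratio.

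## 2 Background on Privacy Profiles and Rényi Divergences

**Privacy Profiles.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(\mathcal D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal D')\in E)+\delta$ for all events $E$ and all datasets that differ by adding or removing one record.

An *experiment* $g=(P,Q)$ is a pair of mutually absolutely continuous distributions on a standard Borel space. Its privacy loss is $L=\log\frac{dP}{dQ}$, sampled under $P$. Its *profile*, which is equivalent to its trade-off function [4], is
$$\delta_g(t)=\int(dP-e^t\,dQ)_+=\mathbb E\,(1-e^{t-L})_+,\qquad t\in\mathbb R .$$
We write $g\otimes h$ for the product experiment. With $\sigma(x)=1/(1+e^{-x})$, randomized response is $\mathrm{RR}_\varepsilon=(\mathrm{Ber}(\sigma(\varepsilon)),\mathrm{Ber}(\sigma(-\varepsilon)))$. In subscripts we abbreviate $\mathrm{RR}_\varepsilon$ to $\varepsilon$. Throughout, $\varepsilon>0$.

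We use Blackwell's theorem [2], which does not require absolute continuity: $\delta_{(P,Q)}\le\delta_{(P',Q')}$ on $\mathbb R$ if and only if a single Markov kernel maps $P'$ to $P$ and $Q'$ to $Q$.

**Rényi Divergences.** Let $M_g(a)=\mathbb Ee^{aL}$, so that $D_\alpha(P\|Q)=\frac1{\alpha-1}\log M_g(\alpha-1)$. Order $1$ denotes the KL divergence. The Rényi DP level [12] of $g$ is
$$R_\alpha(g)=\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}.$$
For $\mathrm{RR}_\varepsilon$ it equals
$$r_\alpha(\varepsilon)=\frac1{\alpha-1}\log\frac{\cosh((\alpha-\frac12)\varepsilon)}{\cosh(\varepsilon/2)},\qquad r_1(\varepsilon)=\varepsilon\tanh(\varepsilon/2).$$
For $\beta\in[0,1]$, let $H_g(\beta)=\int dP^\beta dQ^{1-\beta}$. Both $M$ and $H$ are multiplicative under $\otimes$.

## 3 Global Zero-Run Auditing Framework

**Observational Data.** We use the balanced form of the model in [3]. The pairs $(X_i,S_i)_{i\le m}$ are i.i.d., and $S_i$ is uniform on $\{-1,1\}$. Members ($S_i=1$) follow $\mathbb P_1$ and non-members follow $\mathbb P_0$. The auditor sees all pairs and the output $\theta=\mathcal A(\{X_i:S_i=1\})$.

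The *shift* is the experiment $h=(\mathbb P_1,\mathbb P_0)$. Its privacy loss $U$ is the log-odds of the propensity score $\pi(x)=\mathbb P(S_i=1\mid X_i=x)$. Strict overlap, $\pi\in[\eta,1-\eta]$, means $|U|\le B=\log\frac{1-\eta}\eta$.

**Definition 3.1 (Global audit).** A test is a *$p$-valid global audit* of $(\varepsilon,\delta)$-DP under $h$ if it rejects with probability at most $p$ for every $(\varepsilon,\delta)$-DP algorithm and every pair $(\mathbb P_1,\mathbb P_0)$ with the same profile as $h$.

Such an audit may run any attack and fit any model to its data. An audit that is valid given only an overlap bound satisfied by $h$ is a special case.

**Record-Wise Releases.** Given $g=(P,Q)$ and $h$, we define a benchmark that favors the auditor. Let $\nu_1,\nu_0$ be the laws of the log-likelihood ratio of $h$ under its two distributions, and let $u_0$ be the quantile function of $\nu_0$.

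Split $[0,1)$ into $N$ equal cells and draw i.i.d. uniform variables $\xi_1,\dots,\xi_N$. Let $\varphi:[0,1)\to[0,1)$ translate cell $j$ to the position given by the rank of $\xi_j$. Let $\mathbb P_0$ be uniform, and let $\mathbb P_1$ have density $e^{u_0(\varphi(x))}$. Since $\varphi$ preserves Lebesgue measure, this shift has exactly the profile of $h$.

For each cell $j$, the algorithm releases a pair $(V_j,Y_j)$:

- $Y_j$ is drawn independently from $P$ if the cell contains a training record, and from $Q$ otherwise.
- $V_j=u_0(\xi_j)$ is a data-independent approximation of the cell's log-odds.

The privacy of this algorithm is exactly that of $g$. As $N\to\infty$, the score $V_j+L(Y_j)$ attains the full total leakage $g\otimes h$, so the attack is not a bottleneck. Let $\mathrm{Pow}_{m,N}$ be an audit's rejection probability on this benchmark, averaged over $\xi$.

**Definition 3.2 (Visible $\delta$).** The quantity $\delta^\circ(\varepsilon;g,h)$ is the least $\delta\in[0,1]$ such that
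$$1-\delta_{g\otimes h}(t)\ \ge\ (1-\delta)\big(1-\delta_{\varepsilon\otimes h}(t)\big)\qquad\text{for all }t\in\mathbb R.\tag{1}$$

Inequality (1) says that the total leakage obeys the composition bound of [3, Theorem 4.1] for an $(\varepsilon,\delta)$-DP algorithm. Without shift, $\delta^\circ$ is the true $\delta$ of the release at level $\varepsilon$ [7].

**Theorem 3.3 (Limit of global audits).** *Let $\delta\in[0,1)$, $p\in(0,1)$ and $\delta^\circ=\delta^\circ(\varepsilon;g,h)$.*

1. *For every $m$ and every sequence of $p$-valid global audits, $\limsup_N\mathrm{Pow}_{m,N}$ is at most $p$ if $\delta^\circ\le\delta$, and at most $p\,\delta^\circ/\delta$ if $\delta^\circ>\delta>0$.*
2. *If $\delta^\circ>\delta/p$, there are $p$-valid global audits with $\lim_m\liminf_N\mathrm{Pow}_{m,N}=1$.*

The proof is in Appendix A. Part 1 holds even if the auditor knows $\mathbb P_0$, as it would with synthetic non-members. It also holds for every post-processing of the benchmark, such as releasing only the $Y_j$. The test in part 2 is valid at every sample size, against all DP algorithms.

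**Remark 3.4 (Pointwise information removes the loss).** Suppose $\pi$ is known. Keep record $i$ with probability $\min\{\pi(X_i),1-\pi(X_i)\}/\mathbb P(S_i\mid X_i)$. Given the features, the kept set and the discarded bits, the kept bits are independent and uniform. The test of Appendix A.2 for the trivial shift then applies. It refutes $(\varepsilon,\delta)$-DP on the benchmark whenever $g$ is not $(\varepsilon,\delta/p)$-DP.

The losses below therefore measure the value of knowing *which* records are shifted. The published table $(V_j)$ cannot replace this knowledge, because the auditor cannot verify that it is independent of the training data.

## 4 Hiding Leakage via a Laplace Shift

For $\alpha>1$, let $\Lambda_\alpha$ be the shift on $\mathbb R$ whose member and non-member densities are, respectively,
$$\frac{\alpha(\alpha-1)}{2\alpha-1}\,\exp\!\Big(\pm\frac u2-\big(\alpha-\tfrac12\big)|u|\Big).$$
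Its log-odds at $u$ is $u$, and its total variation distance is $1/(2\alpha-1)$.

**Theorem 4.1 (Pure DP becomes Rényi DP).** *For every experiment $g$, every $\varepsilon>0$ and every $\alpha>1$,*
$$\delta^\circ(\varepsilon;g,\Lambda_\alpha)=0\quad\Longleftrightarrow\quad R_\alpha(g)\le r_\alpha(\varepsilon).$$

By Theorem 3.3, a global audit of pure DP under $\Lambda_\alpha$ has no power beyond its error probability when the Rényi inequality holds. When the inequality fails, its power can tend to one.

The proof (Appendix B) uses the fact that the two profiles cross at most twice. The two directions of the Rényi inequality control the two tails of (1), and a maximum principle controls the middle.

## 5 Worst-Case Shifts under Overlap

The shift $\Lambda_\alpha$ has unbounded log-odds. We now impose strict overlap and study
$$\delta_B(\varepsilon)=\inf\{\delta^\circ(\varepsilon;g,h):\ h\text{ satisfies }|U|\le B\}.$$

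**Theorem 5.1 (Price of overlap).** *Suppose that $R_\alpha(g)<\infty$ for all finite $\alpha$, and that $g$ is not $\varepsilon$-DP.*

1. *If $R_1(g)<r_1(\varepsilon)$, then $\alpha^*=\sup\{\alpha>1:R_\alpha(g)\le r_\alpha(\varepsilon)\}$ lies in $(1,\infty)$. There is $c=c(g,\varepsilon)>0$ such that, for all $B>0$,*
$$c\,e^{-(\alpha^*-1)B}\ \le\ \delta_B(\varepsilon)\ \le\ e^{-(\alpha^*-1)B}.$$
2. *In all cases,*
$$\lim_{B\to\infty}\delta_B(\varepsilon)=\inf_h\delta^\circ(\varepsilon;g,h)=\max_{0\le\beta\le1}\Big(1-\frac{H_g(\beta)}{H_\varepsilon(\beta)}\Big).$$
*This value is positive if and only if $R_1(g)>r_1(\varepsilon)$.*

Since $e^{-B}=\eta/(1-\eta)$, part 1 reads $\delta_B=\Theta(\eta^{\alpha^*-1})$. For a fixed error probability $p$, the critical overlap for refuting an $(\varepsilon,\delta)$ claim is thus of order $\delta^{1/(\alpha^*-1)}$. A truncation of $\Lambda_{\alpha^*}$ attains the upper bound, and no other shift does better by more than a constant factor. The proof is in Appendix C.

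## 6 The Gaussian Mechanism

Let $g=(\mathcal N(\mu,1),\mathcal N(0,1))$ and $\bar\varepsilon=\mu\sqrt{2\log(1/\delta)}$. As $\delta\to0$, the true privacy level is $\bar\varepsilon+O(1)$. The worst-case certifiable level is
$$\varepsilon_B(\delta)=\inf\{\varepsilon:\ \delta^\circ(\varepsilon;g,h)\le\delta\text{ for some }h\text{ with }|U|\le B\}.$$
Indeed, by Theorem 3.3, every level below $\varepsilon_B(\delta/p)$ can be refuted under every such shift. Each level above $\varepsilon_B(\delta)$ is irrefutable under one of them.

**Theorem 6.1 (Gaussian law).** *Fix $\mu,K>0$. As $\delta\to0$, uniformly in $0\le B\le K\bar\varepsilon$,*
$$\varepsilon_B(\delta)=\max_{n\in\{1,2,\dots\}}\Big(\frac{\bar\varepsilon}{\sqrt n}-\frac Bn\Big)+O(1).$$

For fixed $p$, replacing $\delta$ by $\delta/p$ changes $\bar\varepsilon$ by $o(1)$, so the two operational bounds match. The proof is in Appendix D. The integer $n$ appears because a catalyst can be reused: a shift that hides one release also hides $n$ independent releases.

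**Comparison with Subtraction.** Subtracting the strict overlap bound, as in [3, Corollary 4.4], guarantees $\bar\varepsilon-B-O(1)$. This is the term $n=1$, which is the largest exactly when $B\le(2-\sqrt2)\bar\varepsilon$. In that range, no global audit improves the worst-case guarantee by more than a constant. Beyond it, the test of Theorem 3.3 does. At $B=\bar\varepsilon$ the subtraction guarantee vanishes, while $\bar\varepsilon/4-O(1)$ remains certifiable.

**Numerical Illustration.** Take $\mu=2/3$, as in the controlled experiment of [3], and $\delta=10^{-5}$. The true $\varepsilon$ is about $2.75$. Without shift, an audit at 95% confidence can certify about $2.2$. Since $R_\alpha(g)=\alpha\mu^2/2$, Theorem 4.1 gives the following ceilings.

| Shift | Features-only AUC | Mean retention $\mathbb Ee^{-\lvert U\rvert}$ | No global audit refutes $\varepsilon=$ |
|---|---|---|---|
| $\Lambda_5$ | 0.583 | 81% | 1.18 |
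| $\Lambda_3$ | 0.648 | 70% | 0.84 |
| $\Lambda_2$ | 0.741 | 56% | 0.74 |

Retention is the fraction of guesses kept by the pointwise $f$-DP correction of [3]. That paper reports AUCs of 0.64–0.68 and retentions of 55–70% on CIFAR-10. The shift $\Lambda_3$ lies in both ranges, and it lowers the certifiable level from about $2.2$ to at most $0.84$.

## 7 Related Work

**Interventional Privacy Auditing.** One-Run audits are due to Steinke et al. [18], with an $f$-DP version by Mahloujifar et al. [11]. Swanberg et al. [19] treat known non-uniform priors. Our test uses the sequential conditioning of [18]. The mixture behind the factor $p$ in Theorem 3.3 adapts the all-or-nothing examples discussed in [10, 18].

**Observational Privacy Auditing.** The closest work is [3], whose impossibility result concerns disjoint supports. Our limits hold under strict overlap and have matching audits. PANORAMIA [9] subtracts a global closeness parameter. Tang et al. [20] relate that parameter to propensity scores and reduce the shift by rewriting non-members. Yang et al. [22] transport scores under an invariance assumption. Our random table follows the hardness constructions of Robins and Ritov [16] and of Shah and Peters [17].

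**Catalysis.** Catalysis was discovered by Jonathan and Plenio [6]. Under various boundedness and support conditions, the family of all Rényi divergences governs large-sample and catalytic comparison of experiments [5, 13, 21]. Theorem 5.1(2) is a statement of that type, and its smoothing argument follows an idea of Mu et al. [15]. Those criteria concern the existence of some catalyst.

The main new results here are Theorems 4.1, 5.1(1) and 6.1. They identify what one fixed catalyst does and give sharp laws in terms of a catalyst's likelihood-ratio range. The nearest analogue of Theorem 4.1 is [14], where exponential-tailed background risk turns an exponential-moment inequality into first-order stochastic dominance. Our crossing argument is in the spirit of Karlin and Novikoff [8]. Balle et al. [1] show that binary tests on the output alone do not characterize Rényi DP. Theorem 4.1 shows that binary tests do characterize it once the tester also holds the side information $\Lambda_\alpha$.

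## 8 Discussion & Conclusion

**Practical guidelines.** A small $\varepsilon$ from a global audit is compatible with a much larger true $\varepsilon$, even with an optimal attack and a mild shift. A better estimate of the shift's ROC curve cannot close this gap. Trustworthy pointwise propensities can.

**Limitations.** The lower bounds use a propensity function too complex to learn from the audit sample, and a private algorithm that has prior knowledge of it. They need not hold under a correct parametric propensity model. The matching audits use an attack that attains the total leakage. Our results concern $(\varepsilon,\delta)$ claims and do not show a loss for Gaussian DP claims about Gaussian releases. Finally, $\Lambda_3$ matches two reported summary statistics, but we do not claim that real shifts have its shape.

Overall, knowing the strength of a shift is enough for a valid audit, but in general it is not enough for a tight one.

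## A Global Audits: Proof of Theorem 3.3

### A.1 Impossibility Result

Call a cell *occupied* if it contains a member.

**Lemma A.1.** *Fix $m$ and use the benchmark's data distribution. Suppose an algorithm draws, independently for each cell, $\theta_j\sim\Gamma_1(V_j,\cdot)$ if the cell is occupied and $\theta_j\sim\Gamma_0(V_j,\cdot)$ otherwise. As $N\to\infty$, the law of $(X,S,\theta)$, averaged over $\xi$, is within $o(1)$ in total variation of the following ideal law:*

- *$S$ is uniform, and $X$ is independently uniform over tuples lying in distinct cells.*
- *Given $(X,S)$, the $\theta_j$ are independent, with law $\nu_1\Gamma_1$ in occupied cells and $\nu_0\Gamma_0$ elsewhere.*

*Proof.* Fix $S$, and let $J_i$ be the cell of $X_i$. Take as reference measure the law under which all $\xi_j$ and $X_i$ are independent and uniform. Let $E$ be the event that the $J_i$ are distinct, so that $\mathbb P(E)\to1$. Put
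$$Z=\prod_{i:S_i=1}e^{u_0(\varphi(X_i))},\qquad Z'=\mathbf 1_E\prod_{i:S_i=1}e^{u_0(\xi_{J_i})}.$$
The true law of $(\xi,X)$ has density $Z$. Under the density $Z'/\mathbb P(E)$, $X$ is uniform on $E$, and given $X$ the $V_j$ are independent, with law $\nu_1$ in occupied cells and $\nu_0$ elsewhere. It therefore suffices to show that $\mathbb E|Z-Z'|\to0$.

Under the reference measure, $\varphi(X_i)$ and $\xi_{J_i}$ are both uniform. Their difference tends to zero in probability by the Glivenko–Cantelli theorem. Since $u_0$ is continuous almost everywhere, $Z-Z'\to0$ in probability. The law of $Z$ and the law of $Z'$ given $E$ have mean one and do not depend on $N$. Uniform integrability completes the proof. ∎

Let $\delta'=\max\{\delta,\delta^\circ\}$. On four points, define
$$P'=\big(\delta',\ (1-\delta')\sigma(\varepsilon),\ (1-\delta')\sigma(-\varepsilon),\ 0\big),$$
and let $Q'$ be the same vector reversed. The pair $(\nu_1\times P',\nu_0\times Q')$ has profile $\delta'+(1-\delta')\delta_{\varepsilon\otimes h}$. By (1) and Blackwell's theorem, some kernel $\Gamma$ maps this pair to $(\nu_1\times P,\nu_0\times Q)$.

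Define $\mathcal A'$ as follows. For each cell, it draws $Y_j'$ from $P'$ if the cell is occupied and from $Q'$ otherwise. It then releases a sample from $\Gamma((V_j,Y'_j),\cdot)$. One record affects at most one cell, so $\mathcal A'$ is $(\varepsilon,\delta')$-DP for every $\xi$.

By Lemma A.1, $\mathcal A'$ and the benchmark have the same ideal law. The audit therefore rejects $\mathcal A'$ with average probability $\mathrm{Pow}_{m,N}+o(1)$. If $\delta'=\delta$, this probability is at most $p$.

If $\delta'>\delta>0$, run $\mathcal A'$ on the true dataset with probability $\delta/\delta'$ and on the empty dataset otherwise. This mixture is $(\varepsilon,\delta)$-DP. Hence $(\delta/\delta')(\mathrm{Pow}_{m,N}+o(1))\le p$, which proves part 1. ∎

### A.2 A Matching Audit

Fix $t\in\mathbb R$. Set $d=\delta_{\varepsilon\otimes h}(t)$, $\kappa=1+e^t$, $\psi(q)=q-e^t(1-q)$ and $A_i=\mathbf 1\{S_i=1\}$.

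**Proposition A.2.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP, let $p_1,p_2\in(0,1)$, and let $T_i\in\{0,1\}$ be any functions of $(\theta,X)$. With probability at least $1-p_1-p_2$,*
$$\frac2m\sum_{i=1}^mT_i\psi(A_i)\ \le\ d+\frac\delta{p_1}(1-d)+\kappa\sqrt{\frac{8\log(2/p_2)}m}.\tag{2}$$

*Proof.* Write $\pi_i=\pi(X_i)=\sigma(U_i)$ and $q_i^\pm=\sigma(U_i\pm\varepsilon)$. Let $c_i$ be the affine function that agrees with $\psi_+=\max\{\psi,0\}$ at $q_i^-$ and $q_i^+$. Its slope $c_i'$ lies in $[0,\kappa]$, and it maps $[0,1]$ into $[-e^t,1]$.

An observer of $X_i$ and an $\varepsilon$-randomized response to $S_i$ has a posterior $\tilde q\in\{q_i^-,q_i^+\}$, with mean $\pi_i$ given $X_i$. Consequently
$$\mathbb Ec_i(A_i)=\mathbb Ec_i(\pi_i)=\mathbb E\psi_+(\tilde q)=d/2.$$

Now let $q_i=\mathbb P(S_i=1\mid X,\theta,S_{<i})$. Given $(X,S_{<i})$, let $\lambda_1,\lambda_0$ be the laws of $\theta$ under $S_i=1$ and $S_i=-1$. The later bits are independent of $S_i$ given $X$, so these two laws satisfy the $(\varepsilon,\delta)$-DP inequalities. Bayes' rule gives
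$$\mathbb E\Big[\frac{(q_i-q_i^+)_+}{1-q_i^+}\,\Big|\,X,S_{<i}\Big]=\pi_i\int(d\lambda_1-e^\varepsilon d\lambda_0)_+\le\pi_i\delta.$$
Symmetrically, $(q_i^--q_i)_+/q_i^-$ has conditional mean at most $(1-\pi_i)\delta$.

The function $\psi_+-c_i$ is convex and vanishes at $q_i^\pm$. Therefore
$$e_i:=\big(\psi_+(q_i)-c_i(q_i)\big)_+\le(1-c_i(1))\frac{(q_i-q_i^+)_+}{1-q_i^+}-c_i(0)\frac{(q_i^--q_i)_+}{q_i^-},$$
where $1-c_i(1)\ge0$ and $-c_i(0)\ge0$. Taking expectations gives
$$\mathbb Ee_i\le\delta\,\mathbb E[\pi_i-c_i(\pi_i)]=\delta(1-d)/2.$$

Since $\psi$ and $c_i$ are affine and $T_i\psi\le\psi_+$,
$$T_i\psi(A_i)\le c_i(A_i)+(T_i\kappa-c_i')(A_i-q_i)+e_i.$$
The first terms are i.i.d. and the second are martingale differences. Each has (conditional) range at most $\kappa$. By the Hoeffding–Azuma inequality, each centered sum exceeds $\kappa\sqrt{m\log(2/p_2)/2}$ with probability at most $p_2/2$. By Markov's inequality, $\sum_ie_i>m\delta(1-d)/(2p_1)$ with probability at most $p_1$. Adding the three bounds proves (2). ∎

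For part 2 of Theorem 3.3, choose $p_1<p$ with $\delta/p_1<\delta^\circ$, and put $p_2=p-p_1$. By Definition 3.2, some $t$ satisfies $\delta_{g\otimes h}(t)>d+(\delta/p_1)(1-d)$. Take $T_i=\mathbf 1\{V_{J_i}+L(Y_{J_i})>t\}$, and reject when (2) fails. Under the ideal law of Lemma A.1, the variables $2T_i\psi(A_i)$ are i.i.d. with mean $\delta_{g\otimes h}(t)$. The law of large numbers shows that the power tends to one. ∎

## B The Laplace Shift: Proof of Theorem 4.1

### B.1 Profile Identities

Independence of the two privacy losses and data processing give
$$\delta_{g\otimes h}(t)=\mathbb E\,\delta_g(t-U)=\mathbb E\,\delta_h(t-L)\ \ge\ \delta_g(t)\ \ge\ (1-e^t)_+.\tag{3}$$
For $a>0$, Tonelli's theorem gives
$$\int e^{at}\delta_g(t)\,dt=\frac{M_g(a)}{a(a+1)}.\tag{4}$$
Define
$$\omega_g(t)=e^{-t/2}(1-\delta_g(t))=\int e^{-|t-L|/2}\sqrt{dP\,dQ}.$$
Exchanging $P$ and $Q$ reflects $\omega_g$. Hence $\delta^\circ$ is unchanged when $g$ and $h$ are both reversed. For $|s|<\frac12$, Tonelli's theorem also gives
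$$\int e^{st}\omega_g(t)\,dt=\frac{H_g(\frac12+s)}{\frac14-s^2}.\tag{5}$$
Finally, if $h$ has densities $Ce^{\pm u/2}\rho(u)$ on $\mathbb R$, then (3) yields
$$\omega_{g\otimes h}=C\,(\omega_g*\rho).\tag{6}$$

### B.2 Proof of the Equivalence

Put $\Delta=\delta_\varepsilon-\delta_g$ and $G=\omega_g-\omega_\varepsilon=e^{-t/2}\Delta$. The function $G$ is bounded and continuous.

For $|t|\ge\varepsilon$ we have $\delta_\varepsilon(t)=(1-e^t)_+$, so $\Delta(t)\le0$ by (3). On $[-\varepsilon,\varepsilon]$, $\delta_\varepsilon$ is affine in $e^t$ and $\delta_g$ is convex in $e^t$, so $\Delta$ is concave in $e^t$. Moreover, if $\Delta$ is nowhere positive, then $G\le0$ everywhere. In either case there are $t_1\le t_2$ in $[-\varepsilon,\varepsilon]$ such that $G>0$ exactly on the possibly empty interval $(t_1,t_2)$.

Let $s=\alpha-\frac12$ and $\hat G(\pm s)=\int e^{\pm su}G(u)\,du\in[-\infty,\infty)$. Applying (4) to $g$ and to its reversal shows that $R_\alpha(g)\le r_\alpha(\varepsilon)$ if and only if $\hat G(s)\ge0$ and $\hat G(-s)\ge0$. By (6), $\delta^\circ(\varepsilon;g,\Lambda_\alpha)=0$ if and only if
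$$\Psi(t):=\int G(u)e^{-s|t-u|}\,du\ge0\qquad\text{for all }t.$$

*Necessity.* Apply monotone convergence to the positive and negative parts of $G$. As $t\to\infty$,
$$e^{st}\Psi(t)=\int G(u)e^{s\min\{u,\,2t-u\}}\,du\longrightarrow\hat G(s).$$
Thus $\Psi\ge0$ implies $\hat G(s)\ge0$. Reflection gives $\hat G(-s)\ge0$.

*Sufficiency.* Let $t\ge t_2$. For every $u$,
$$G(u)e^{-s|t-u|}\ge G(u)e^{-s(t-u)},$$
because the two sides agree for $u\le t$ and $G(u)\le0$ for $u>t$. Hence $\Psi(t)\ge e^{-st}\hat G(s)\ge0$. In the same way, $\Psi(t)\ge0$ for $t\le t_1$.

The function $\Psi$ is twice continuously differentiable, with $\Psi''=s^2\Psi-2sG$. If it were negative somewhere, it would have a negative minimum in $(t_1,t_2)$. There $G>0$, so $\Psi''<0$, which is impossible at a minimum. ∎

## C The Price of Overlap: Proof of Theorem 5.1

### C.1 Truncating a Shift

Call $h$ *symmetric* if $U$ under $\mathbb P_1$ has the same law as $-U$ under $\mathbb P_0$.

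**Lemma C.1.** *Let $h$ be symmetric with $\zeta=\mathbb P_1(|U|>B)<1$. Let $h^B$ be obtained by conditioning both distributions on $|U|\le B$. Then $\delta^\circ(\varepsilon;g,h^B)\le\delta^\circ(\varepsilon;g,h)+\zeta$.*

*Proof.* A symmetric experiment is equivalent to revealing $|U|$ and then running $\mathrm{RR}_{|U|}$. The profile of $\mathrm{RR}_x$ is nondecreasing in $x$ and at most one. Hence
$$(1-\zeta)(1-\delta_{h^B})\le1-\delta_h\le1-\delta_{h^B}.$$
By (3), these inequalities survive composition with any experiment. With $\delta=\delta^\circ(\varepsilon;g,h)$,
$$1-\delta_{g\otimes h^B}\ge1-\delta_{g\otimes h}\ge(1-\delta)(1-\delta_{\varepsilon\otimes h})\ge(1-\delta)(1-\zeta)(1-\delta_{\varepsilon\otimes h^B}).\qquad∎$$

### C.2 Proof of Part 1

Both Rényi curves are continuous on $[1,\infty)$. We have $R_1(g)<r_1(\varepsilon)$, while $\lim_{\alpha\to\infty}R_\alpha(g)>\varepsilon\ge\sup_\alpha r_\alpha(\varepsilon)$ because $g$ is not $\varepsilon$-DP. Thus $1<\alpha^*<\infty$ and $R_{\alpha^*}(g)\le r_{\alpha^*}(\varepsilon)$. Write $a=\alpha^*-1$.

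**Upper bound.** Under $\Lambda_{\alpha^*}$, we have $\mathbb P_1(|U|>B)\le e^{-aB}$. Apply Theorem 4.1 and Lemma C.1.

**Lower bound.** Let $F(\lambda)=\int e^{\lambda t}\Delta(t)\,dt$. For $\lambda>0$, (4) gives
$$F(\lambda)=\frac{M_\varepsilon(\lambda)-M_g(\lambda)}{\lambda(\lambda+1)}.$$
At every order above $\alpha^*$, the Rényi inequality fails in at least one direction. One of the two directions fails along a sequence of orders decreasing to $\alpha^*$. After reversing $g$ and $h$ if necessary, we may therefore assume that $F(a)\le0$ and that $F(a')<0$ for some $a'>a$. Since $|\Delta(t)|\le e^t$, dominated convergence gives
$$\gamma:=F(0)=r_1(\varepsilon)-D_1(P\|Q)>0.$$

Fix $h$ with $|U|\le B$, and let $\delta=\delta^\circ(\varepsilon;g,h)$. Put
$$W(t)=\delta_{\varepsilon\otimes h}(t)-\delta_{g\otimes h}(t)=\mathbb E\,\Delta(t-U).$$
Then $-\delta\le W(t)\le e^t$, and $\int e^{\lambda t}W(t)\,dt=F(\lambda)M_h(\lambda)$ for $\lambda\ge0$. The constants below depend only on $g$ and $\varepsilon$.

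*Step 1: a moment bound on the shift.* Choose $k\ge\varepsilon$ with $F_k:=\int_{-\infty}^ke^{a'v}\Delta(v)\,dv<0$. Since $U\le B$ and $\Delta\le0$ on $[k,\infty)$,
$$-\frac{\delta e^{a'(B+k)}}{a'}\le\int_{-\infty}^{B+k}e^{a't}W(t)\,dt=\mathbb E\Big[e^{a'U}\int_{-\infty}^{B+k-U}e^{a'v}\Delta(v)\,dv\Big]\le F_kM_h(a').$$
Therefore $M_h(a')\le C_1\delta e^{a'B}$.

*Step 2: the negative part of $W$ is small.* Use $W_-\le\delta$ for $t\le B$ and $W_-\le\delta_{g\otimes h}$ for $t>B$. By (4) and Step 1,
$$\int e^{at}W_-\,dt\le\frac{\delta e^{aB}}a+e^{-(a'-a)B}\,\frac{M_g(a')M_h(a')}{a'(a'+1)}\le C_2\,\delta e^{aB}.$$

*Step 3: the positive part of $W$ is large.* We have $\int W_+\ge\int W=\gamma$. Since $W\le e^t$, at most $\gamma/2$ of this mass lies to the left of $\log(\gamma/2)$. Hence $\int e^{at}W_+\,dt\ge(\gamma/2)^{a+1}$.

Finally, $F(a)\le0$ implies $\int e^{at}W_+\le\int e^{at}W_-$. Steps 2 and 3 then give $\delta\ge C_2^{-1}(\gamma/2)^{a+1}e^{-aB}$. ∎

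### C.3 Proof of Part 2

Let $\delta_\infty\in[0,1)$ be the maximum in the statement.

**Lower bound.** Multiply (1) by $e^{(s-1/2)t}$ and integrate using (5). This gives $H_gH_h\ge(1-\delta^\circ)H_\varepsilon H_h$ on $(0,1)$. Since $H_h>0$, we get $\delta^\circ\ge\delta_\infty$ for every shift.

**Upper bound.** Fix $\delta\in(\delta_\infty,1)$ and put $E=\omega_g-(1-\delta)\omega_\varepsilon$. By (5), $\int e^{st}E(t)\,dt>0$ for $|s|<\frac12$. As $|t|\to\infty$, $E(t)\sim\delta e^{-|t|/2}$, so this integral equals $+\infty$ at $s=\pm\frac12$.

For large $k$, the function $E_k=E\,\mathbf 1_{[-k,k]}$ satisfies $E_k\le E$. Its transform $\hat E_k(s)=\int e^{st}E_k(t)\,dt$ is continuous in $s$ and increasing in $k$. The open sets $\{\hat E_k>0\}$ therefore increase and cover $[-\frac12,\frac12]$. By compactness, one of them contains $[-s',s']$ for some $s'>\frac12$. Fix this $k$.

Let $\chi(u)=s'\sqrt{u^2+w^2}$ and $\rho=e^{-\chi}$. Then $|\chi'|\le s'$ and $0\le\chi''\le s'/w$. By Taylor's formula, uniformly in $t$,
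$$\frac{(E_k*\rho)(t)}{\rho(t)}=\int E_k(v)e^{\chi(t)-\chi(t-v)}\,dv=\hat E_k(\chi'(t))+O(1/w).$$
For large $w$ this is positive, so $E*\rho\ge0$. Since $s'>\frac12$, the functions $e^{\pm u/2}\rho(u)$ normalize to a symmetric shift $h$. By (6), $\delta^\circ(\varepsilon;g,h)\le\delta$. Lemma C.1 now gives $\lim_B\delta_B(\varepsilon)\le\delta$.

**Positivity.** We have $H_g(0)=H_g(1)=1$, $H_g'(1)=D_1(P\|Q)$ and $H_g'(0)=-D_1(Q\|P)$. If $R_1(g)>r_1(\varepsilon)$, then $H_g<H_\varepsilon$ near an endpoint, so $\delta_\infty>0$.

If $R_1(g)\le r_1(\varepsilon)$, take any $\varepsilon'>\varepsilon$. By continuity, $R_\alpha(g)\le r_\alpha(\varepsilon')$ for some $\alpha>1$. Theorem 4.1 and the lower bound above give $H_g\ge H_{\varepsilon'}$. Letting $\varepsilon'\downarrow\varepsilon$ yields $\delta_\infty=0$. ∎

## D The Gaussian Law: Proof of Theorem 6.1

Let $\varepsilon_0=\max_n(\bar\varepsilon/\sqrt n-B/n)$ and $n_0=\lceil4K^2\rceil$. The expression being maximized is nonincreasing for $n\ge n_0$, so the maximum is attained at some $n\le n_0$. Taking $n=n_0$ shows that $\varepsilon_0\ge\bar\varepsilon/(2\sqrt{n_0})$. Hence $\varepsilon_0\to\infty$ and $B=O(\varepsilon_0)$, uniformly in $B$.

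### D.1 Lower Bound

**Lemma D.1 (Reusing the shift).** *For any experiment $g$, if $|U|\le B$ and $\delta^\circ(\varepsilon;g,h)\le\delta$, then $\delta_{g^{\otimes n}}(n\varepsilon+B)\le n\delta$ for all $n\ge1$.*

*Proof.* By (3), inequality (1) survives composition with any experiment. Replacing the copies of $g$ one at a time gives
$$1-\delta_{g^{\otimes n}}\ \ge\ 1-\delta_{g^{\otimes n}\otimes h}\ \ge\ (1-\delta)^n\big(1-\delta_{\mathrm{RR}_\varepsilon^{\otimes n}\otimes h}\big).$$
The last profile vanishes at $n\varepsilon+B$. ∎

For the Gaussian mechanism, the loss $L_n$ of $g^{\otimes n}$ has law $\mathcal N(n\mu^2/2,n\mu^2)$. With $\bar\Phi$ the standard normal tail function,
$$\delta_{g^{\otimes n}}(x)\ge\tfrac12\,\mathbb P(L_n>x+1)\ge\tfrac12\,\bar\Phi\Big(\frac{x+1}{\mu\sqrt n}\Big).$$
For each $n\le n_0$, Lemma D.1 thus implies
$$n\varepsilon+B+1\ge\mu\sqrt n\,\bar\Phi^{-1}(2n\delta)=\sqrt n\,\bar\varepsilon-o(1).$$
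Hence $\varepsilon_B(\delta)\ge\varepsilon_0-O(1)$.

### D.2 Upper Bound

**Construction.** For $v\ge0$, define
$$I(v)=\min_{n\ge1}\frac{(n\varepsilon_0+v)^2}{2\mu^2n}.$$
Put $w_0=1$, $w_j=e^{-I(j)}$ for integers $j\ge1$, and $z=e^{-\varepsilon_0/\mu^2}$. These weights have three properties.

- **(P1)** $w_j\le\delta$ for $j>B$. Indeed, $n\varepsilon_0+B\ge\sqrt n\,\bar\varepsilon$ for all $n$.
- **(P2)** $w_i\le zw_j$ for $i>j\ge1$. Indeed, every function in the minimum has slope at least $\varepsilon_0/\mu^2$.
- **(P3)** $w_i\,e^{-(\varepsilon_0+j-i)^2/(2\mu^2)}\le w_j$ for $0\le i\le j$ and $j\ge1$. For $i=0$, take $n=1$ in $I(j)$. For $i\ge1$, use the Cauchy–Schwarz inequality
$$\frac{((n+1)\varepsilon_0+j)^2}{n+1}\le\frac{(n\varepsilon_0+i)^2}n+(\varepsilon_0+j-i)^2.$$

Let $b=\lfloor B\rfloor$. Define $\mathbb P_1(j)=w_j$ and $\mathbb P_1(-j)=e^{-j}w_j$ for $1\le j\le b$, and place the remaining mass at $0$. This is possible for small $\delta$, because $2bw_1\le2be^{-\varepsilon_0^2/(2\mu^2)}\to0$. Let $\mathbb P_0$ be the mirror image of $\mathbb P_1$. The resulting shift $h$ is symmetric, has $U(j)=j$, and has total variation distance $\mathrm{TV}(h)=o(1)$.

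Choose a constant $C\ge1$ with $2e^{-C}<1-\mathrm{TV}(g)$, and set
$$\varepsilon=\varepsilon_0+C+2+\mu^2/2.$$
We show that $\delta_{g\otimes h}(t)\le\max\{\delta,\delta_{\varepsilon\otimes h}(t)\}$ for all $t\ge0$ once $\delta$ is small. This implies (1) for $t\ge0$. Both $\omega_{g\otimes h}$ and $\omega_{\varepsilon\otimes h}$ are even, so (1) then holds on all of $\mathbb R$.

**Case $0\le t\le\varepsilon-C$.** For small $\delta$,
$$\delta_{g\otimes h}(t)\le\mathrm{TV}(g)+\mathrm{TV}(h)\le1-2e^{-C}\le1-\frac{1+e^t}{1+e^\varepsilon}=\delta_\varepsilon(t)\le\delta_{\varepsilon\otimes h}(t).$$

**Case $t>\varepsilon-C$.** Let $j=\max\{1,\lceil t-\varepsilon\rceil+1\}$, so that
$$\varepsilon+j-C-1\le t\le\varepsilon+j-1.$$
For $0\le i\le j$, we have $t-i-\mu^2/2\ge\varepsilon_0+j-i+1$. The Gaussian tail bound and (P3) give
$$w_i\,\mathbb P(L>t-i)\le w_i\,e^{-(\varepsilon_0+j-i+1)^2/(2\mu^2)}\le zw_j.$$
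For $i>j$, the bound $w_i\,\mathbb P(L>t-i)\le zw_j$ follows from (P2). Using the term $i=0$ to cover the event $U\le0$, we obtain, for small $\delta$,
$$\delta_{g\otimes h}(t)\le\mathbb P(L+U>t)\le\sum_{i=0}^bw_i\,\mathbb P(L>t-i)\le(b+1)zw_j\le\frac{w_j}4.$$

If $j>b$, this is at most $\delta$ by (P1). If $j\le b$, the loss of $\mathrm{RR}_\varepsilon\otimes h$ equals $\varepsilon+j\ge t+1$ with probability at least $w_j/2$. Therefore
$$\delta_{\varepsilon\otimes h}(t)\ge\frac{w_j}2(1-e^{-1})\ge\frac{w_j}4.$$

Thus $\delta^\circ(\varepsilon;g,h)\le\delta$, and $\varepsilon_B(\delta)\le\varepsilon_0+O(1)$. ∎
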